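# Kalman Filtering over Correlated Channels: Stability Can Be Undecidable and the Critical Value Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no algorithm decides mean-square stability of Kalman filtering with correlated packet dropouts, even when the plant matrix and the channel are fixed and only the integer sensor matrix is given. The channel is stationary and strongly mixing: packets are sent in frames of 50, and the gaps within a frame are uniform on a common window of geometric length. With sufficiently long frames, no algorithm can tell a critical value near zero from one near one. There is also a single integer system whose critical value is $4^{-(49+\Omega)}$, where $\Omega$ is Chaitin's constant. On a second channel, which is stationary and $*$-mixing, no algorithm decides whether the error covariance stays within a given growing envelope with probability zero or with probability one. These results rest on exact formulas for the critical value on the first channel and for the almost sure peak growth on both, valid for rational systems with a single unstable eigenvalue. The systems we construct have vector measurements, nontrivial Jordan blocks and very large dimension.

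## 1 Introduction

### 1.1 Background and Motivation

A Kalman filter that receives its measurements over a lossy channel has a random error covariance $P_k$. Sinopoli et al. [1] found that, under i.i.d. losses, a critical loss probability separates bounded from unbounded mean covariance. Much of the later literature seeks a checkable necessary and sufficient stability condition for general plants and channels.

Mo and Sinopoli [2] and You, Fu and Xie [3] obtained such conditions for non-degenerate plants under Markovian losses. Park and Sahai [4] determined the critical value for general plants under i.i.d. losses. Rohr, Marelli and Fu [5] treated diagonalizable plants over finite-state Markov channels. Marelli et al. [6] treated arbitrary plants over a class of hidden Markov channels, and expressed stability, apart from a boundary case, through the decay rates of the probabilities that certain sampled observability matrices are rank deficient. Jungers, Kundu and Heemels [7] proved that observability is decidable when the losses are constrained by a finite automaton.

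Wu, Shi, Anderson and Johansson [8] moved to sample paths and to $*$-mixing channels. They proved zero–one laws for almost sure (a.s.) stability and asked which of the two values occurs. Their necessary and sufficient conditions concern one-step observable and non-degenerate plants. For these plants a fixed number of packets controls the covariance wherever the packets fall. They identified the loss of this property as the obstacle for general plants.

This paper shows that the obstacle is intrinsic. Whether a given number of arbitrarily placed packets always determines the state is undecidable. On simple correlated channels, this undecidability passes to mean-square stability and to the a.s. growth of $P_k$.

### 1.2 Model and Contribution

We use two stationary channels, each with a parameter $q\in(0,1)$ that increases as the channel gets worse. On the *window channel* $\mathsf W(B,q)$, the $B$ gaps of a frame share one random backoff window. This channel is strongly mixing, but not $*$-mixing when $B\ge2$. On the *ramping channel* $\mathsf H(q)$, each consecutive loss multiplies the loss probability by $q$. This channel is $*$-mixing. We prove the following.

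- For rational plants with a single unstable eigenvalue, we determine the critical value of $q$ on $\mathsf W(B,q)$ and the a.s. peak growth of $\mathrm{Tr}(P_k)$ on both channels (Theorems 1 and 2).
- For every $B\ge 50$ and every $q$, mean-square stability on $\mathsf W(B,q)$ is undecidable. For large $B$, critical values near zero cannot be distinguished from critical values near one (Theorem 3).
- On $\mathsf H(q)$, it is undecidable whether $\mathrm{Tr}(P_k)=O(e^{\sqrt{\log k}})$ has probability zero or one (Theorem 4).
- For one integer system, the critical value on $\mathsf W(50,\cdot)$ and the growth constant on $\mathsf H(1/2)$ are uncomputable real numbers (Theorem 5).
- It is undecidable whether every set of 49 sampling times determines the state of a multi-output linear system (Theorem 6).

Stability is known to be undecidable for switched linear systems [9], constrained random walks [10] and polynomial vector fields [11]. To our knowledge, no such result has been published for the Kalman filter of a time-invariant linear plant.

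The closest work in method is that of Karimov, Kelmendi, Ouaknine and Worrell [12]. They proved it undecidable whether some orbit of a linear map, starting in a given algebraic set, hits a hyperplane a given number of times. We borrow their idea of storing a Diophantine solution in the roots of a polynomial that the dynamics shifts. In their problem the equation is carried by a nonlinear constraint on the initial state, and a Kalman filter has no such constraint. We move the constraint into a linear sensor by a Veronese lifting. We then spread the solution over many sampling times by a Reed–Solomon encoding, which makes it visible in the tail of $P_k$.

### 1.3 Paper Organization

Section 2 describes the filter and the channels. Section 3 derives the exact formulas. Section 4 proves the undecidability results, and Section 5 concludes.

*Notations*: $X'$ is the transpose of $X$, and $|\cdot|_p$ is the $\ell^p$ norm. A matrix $U$ is unipotent if $U-I$ is nilpotent. A form is a homogeneous polynomial. Logarithms are natural. The letter $c$ denotes positive constants that may change from line to line and depend neither on time nor on the sample path.

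## 2 Kalman Filtering over Correlated Channels

### 2.1 Kalman Filtering with Packet Dropouts

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$. The vectors $x_0,w_k,v_k$ are independent centered Gaussians with covariances $P_0\ge0$, $Q\ge0$ and $R>0$. Throughout, $(C,A)$ is observable and $(A,Q^{1/2})$ is controllable.

For $k\ge1$, the estimator receives $y_k$ exactly when $\gamma_k=1$. The binary process $\{\gamma_k\}$ is independent of the plant, and the estimator observes it. Let $P_k$ be the covariance of $x_k$ given what has been received at times $1,\dots,k-1$. By [1],
$$P_{k+1}=AP_kA'+Q-\gamma_kAP_kC'(CP_kC'+R)^{-1}CP_kA'.$$
All plants in this paper satisfy the following assumption.

**(A1)** *$A=\rho U$, where $\rho>1$, $U$ is unipotent, and $U$ and $C$ have rational entries.*

**Definition 1.** A finite set $S\subset\mathbb Z$ is *blind* if some $x\ne0$ satisfies $CA^tx=0$ for all $t\in S$. A tuple $\mathbf t=(t_1,\dots,t_\ell)$ of positive integers is *blind* if its set of interior points
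$$\{t_1,\ t_1+t_2,\ \dots,\ t_1+\dots+t_{\ell-1}\}$$
is blind.

The empty set is blind, so every tuple of length one is blind. Translates and subsets of blind sets are blind. Hence any run of consecutive entries of a blind tuple is a blind tuple.

Under (A1), blindness does not depend on $\rho$. Also, $CU^tx$ is a polynomial in $t$ of degree less than $n$, and by observability it is nonzero when $x\neq0$. Thus blind sets have fewer than $n$ elements, and blind tuples have length at most $n$.

### 2.2 Two Mixing Channels

A *gap* is the difference between two successive arrival times.

*The window channel $\mathsf W(B,q)$.* The gaps come in i.i.d. frames of $B$. Each frame draws a window $W$ with $\mathbb P(W=j)=(1-q)q^{j-1}$ for $j\ge1$. Given $W$, its $B$ gaps are independent and uniform on $\{1,\dots,W\}$. This models random backoff under a link condition that lasts for one frame.

*The ramping channel $\mathsf H(q)$.* After exactly $i\ge0$ consecutive losses, the next packet is lost with probability $q^{i+1}$. This models a transmitter that adds power or redundancy after each failure. The gaps are i.i.d., with
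$$\mathbb P(\tau=t)=q^{t(t-1)/2}(1-q^t),\qquad t\ge1. \tag{1}$$
On this channel we regard each gap as a frame.

We use the stationary versions $\{\gamma_k\}_{k\in\mathbb Z}$. If $\mu$ is the mean duration of a frame, then a frame starts at any given time with probability $1/\mu$. Let $\mathbb P^0$ be the law conditioned on a frame starting at time $0$. Under $\mathbb P^0$, the subsequent gaps $\tau_1,\tau_2,\dots$ form i.i.d. frames as described.

Both channels are functions of stationary, irreducible and aperiodic countable Markov chains, so both are strongly mixing [13]. The stronger property of *$*$-mixing*, used in [8], requires a non-increasing function $f(l)\to0$ such that
$$|\mathbb P(\mathcal A\cap\mathcal B)-\mathbb P(\mathcal A)\mathbb P(\mathcal B)|\le f(l)\,\mathbb P(\mathcal A)\mathbb P(\mathcal B)$$
for all large $l$, all $k$, all $\mathcal A\in\sigma(\gamma_t:t\le k)$ and all $\mathcal B\in\sigma(\gamma_t:t\ge k+l)$. The window channel lacks this property when $B\ge2$. Indeed, one outage of length $t$ and two nearby outages of length $t$ both have probability $q^{t+o(t)}$.

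**Lemma 1.** *The channel $\mathsf H(q)$ is $*$-mixing.*

*Proof.* Let $Z_k$ be the number of consecutive losses ending at time $k$. From every state, this Markov chain jumps to $0$ with probability at least $1-q$. Put $s=k+l-1$. By coupling, the law of $Z_s$ given $\mathcal A$ is within $2q^{l-1}$ of the stationary law in $\ell^1$.

Given $Z_s=i$, the next arrival occurs at time $s+t$ with probability at most $q^{t(t-1)/2}$. Splitting according to this arrival and using (1) and $\mathbb P(Z_s=0)\ge1-q$, we get
$$\mathbb P(\mathcal B\mid Z_s=i)\le\frac{\mathbb P(\mathcal B\mid Z_s=0)}{1-q}\le\frac{\mathbb P(\mathcal B)}{(1-q)^2}.$$
So we may take $f(l)=2q^{l-1}(1-q)^{-2}$. $\square$

### 2.3 Problems of Interest

**Definition 2.** The filter is *mean-square stable* if $\sup_k\mathbb E\,\mathrm{Tr}(P_k)<\infty$. For fixed $B$, a number $q_c$ is the *critical value* if the filter on $\mathsf W(B,q)$ is mean-square stable for $q<q_c$ and is not for $q>q_c$. On $\mathsf H(q)$, the *growth constant* is
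$$\Gamma=\limsup_{k\to\infty}\frac{\log\mathrm{Tr}(P_k)}{\sqrt{\log k}}.$$

We ask what these quantities are, and whether they can be computed from the matrices. The answers involve two indices:
$$\theta_B=\limsup_{\substack{\mathbf t\text{ blind, of length}\le B\\ |\mathbf t|_1\to\infty}}\frac{|\mathbf t|_1}{|\mathbf t|_\infty},\qquad\quad \chi=\limsup_{\substack{\mathbf t\text{ blind}\\ |\mathbf t|_1\to\infty}}\frac{|\mathbf t|_1}{|\mathbf t|_2}. \tag{2}$$
Each measures how many comparably long gaps can follow one another while the state remains undetermined. Under (A1), $1\le\theta_B\le B$ and $1\le\chi\le\sqrt n$.

### 2.4 Discussions

If $C$ has full column rank, only the empty set is blind, and $\theta_B=\chi=1$. For one Jordan block with a scalar output, a set is blind exactly when it has fewer than $n$ elements. In that case $\theta_B=\min(n,B)$ and $\chi=\sqrt n$.

On both channels, runs of $n$ arrivals and arbitrarily long outages recur almost surely. In the terminology of [8], every plant satisfying (A1) is therefore lower a.s. stable and upper a.s. unstable. The remaining sample-path question is how fast the peaks grow, which is why we compare $\mathrm{Tr}(P_k)$ with a growing envelope.

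## 3 Critical Values and Almost Sure Growth Laws

**Theorem 1.** *Let (A1) hold. For every $B\ge1$, the critical value on the window channel exists and equals $q_c=\rho^{-2\theta_B}$.*

**Theorem 2.** *Let (A1) hold.*

*(i) On $\mathsf W(B,q)$, almost surely,*
$$\limsup_{k\to\infty}\frac{\log\mathrm{Tr}(P_k)}{\log k}=\frac{2\theta_B\log\rho}{\log(1/q)}.$$

*(ii) On $\mathsf H(q)$, almost surely,*
$$\Gamma=\chi\,\log\rho\,\sqrt{\frac{8}{\log(1/q)}}.$$

The link between stability and rank deficiency of the sampled observability matrix is the principle behind [5, 6]. We first prove a pathwise form of it, which needs no assumption on the channel.

### 3.1 Supporting Lemmas

Let $T_k$ be the least $T\ge1$ such that the arrival times in $[k-T,k-1]$ form a set that is not blind. This is a stationary sequence. Put $\bar T_k=\min(T_k,k)$.

**Lemma 2.** *Let (A1) hold. For all $k\ge1$ and along every sample path,*
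$$c^{-1}\,\bar T_k^{-c}\,\rho^{2\bar T_k}\le\mathrm{Tr}(P_k)\le c\,\bar T_k^{\,c}\,\rho^{2\bar T_k}.$$

*Proof.* Write $T=\bar T_k$. For every integer $t$,
$$U^t=\sum_{i<n}\binom ti(U-I)^i. \tag{3}$$

*Upper bound.* If $T=k$, use $P_k\le\mathrm{Cov}(x_k)$ and (3). Otherwise, let $O$ be the matrix obtained by stacking $CU^{-t}$ over those $t\in[1,T]$ with $\gamma_{k-t}=1$. It has full column rank. By (3) and (A1), its entries are bounded by $cT^n$ and have a common denominator depending only on $C$ and $U$. Hence $\det(O'O)\ge1/c$, and the left inverse $O^+=(O'O)^{-1}O'$ has norm at most $cT^c$. Now
$$\rho^ty_{k-t}=CU^{-t}x_k+\rho^te_t,\qquad e_t=v_{k-t}-\sum_{i=1}^tCA^{-i}w_{k-t+i-1},$$
and $\mathbb E|e_t|_2^2\le c$ because $\rho>1$. Applying $O^+$ to the stacked vectors $\rho^ty_{k-t}$ estimates $x_k$ with mean-square error at most $cT^c\rho^{2T}$. The Kalman filter does at least as well.

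*Lower bound.* If $T\le n$, use $\mathrm{Tr}(P_k)\ge\mathrm{Tr}(Q)>0$. Suppose $T>n$. Write $x_k=\Phi_1\zeta$, and write the received data as $\Phi_2\zeta$, where the standard Gaussian vector $\zeta$ generates $x_0$ and the noises. Then $P_k=\Phi_1\Pi\Phi_1'$, where $\Pi$ is the orthogonal projection onto $\ker\Phi_2$. Therefore
$$\mathrm{Tr}(P_k)\ge|\Phi_1d|_2^2/|d|_2^2\qquad\text{for all }0\ne d\in\ker\Phi_2. \tag{4}$$

Put $s=k-T+n$. The arrival times in $(k-T,k)$ form a blind set, so there is a unit vector $\bar x$ with $CA^{t-s}\bar x=0$ at all these times. By controllability, a bounded perturbation of the coordinates of $\zeta$ that generate $w_{s-n},\dots,w_{s-1}$ shifts $x_s$ by $\bar x$. Since $R>0$, its effect on $y_t$ for $s-n<t<s$ can be cancelled by a bounded perturbation of the coordinates that generate $v_t$.

The combined perturbation $d$ lies in $\ker\Phi_2$ and satisfies $|d|_2\le c$ and $\Phi_1d=A^{T-n}\bar x$. By (3), the last vector has norm at least $c^{-1}T^{-n}\rho^T$. Now apply (4). $\square$

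To treat the two channels together, define
$$(\beta,\lambda)=\Big(1,\ \frac{\log(1/q)}{\theta_B}\Big)\ \text{ on }\mathsf W(B,q),\qquad(\beta,\lambda)=\Big(2,\ \frac{\log(1/q)}{2\chi^2}\Big)\ \text{ on }\mathsf H(q).$$
A *block* means one frame on $\mathsf W(B,q)$, and $n$ consecutive gaps on $\mathsf H(q)$.

**Lemma 3.** *Let (A1) hold and let $0<\varepsilon<\lambda$.*

*(i) $\mathbb P(T_k\ge T)\le c\exp(-(\lambda-\varepsilon)T^\beta)$ for all $T\ge1$, where $c$ may depend on $\varepsilon$.*

*(ii) There are infinitely many blind tuples $\mathbf t$ such that, under $\mathbb P^0$, the first block begins with $\mathbf t$ with probability at least $\exp(-(\lambda+\varepsilon)|\mathbf t|_1^\beta)$.*

*Proof.* (i) Let $\pi(\mathbf t)$ be the probability that a packet arrives at a given time and that the following gaps are $\mathbf t=(t_1,\dots,t_\ell)$.

The time $k-T_k$ is an arrival time. The gaps between it and the first arrival at or after $k$ form a blind tuple $\mathbf t$ with $|\mathbf t|_1\ge T_k$. This tuple starts at one of the $|\mathbf t|_1$ times preceding $k$. Hence
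$$\mathbb P(T_k\ge T)\le\sum_{\mathbf t\text{ blind},\ |\mathbf t|_1\ge T}|\mathbf t|_1\,\pi(\mathbf t). \tag{5}$$
Summing over the starting time of the current frame gives
$$\pi(\mathbf t)=\frac1\mu\sum_{a=0}^{B-1}\mathbb P^0\big((\tau_{a+1},\dots,\tau_{a+\ell})=\mathbf t\big),$$
where $B=1$ on the ramping channel.

On the window channel, frame boundaries cut $\mathbf t$ into at most $n$ pieces. Each piece $\mathbf s$ is a blind tuple of length at most $B$. It requires $W\ge|\mathbf s|_\infty$ in its frame, which has probability $q^{|\mathbf s|_\infty-1}$. By (2), this is at most $c\exp(-(\lambda-\varepsilon/2)|\mathbf s|_1)$. Different pieces lie in independent frames.

On the ramping channel, (1) gives $\pi(\mathbf t)\le q^{(|\mathbf t|_2^2-|\mathbf t|_1)/2}$, and we again use (2).

In both cases $\pi(\mathbf t)\le c\exp(-(\lambda-\varepsilon/2)|\mathbf t|_1^\beta)$ for all blind $\mathbf t$. At most $nL^n$ blind tuples have sum $L$, so (5) gives (i).

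(ii) On the window channel, a frame begins with a given tuple $\mathbf t$ of length at most $B$ with probability at least $(1-q)q^{|\mathbf t|_\infty}|\mathbf t|_\infty^{-B}$. On the ramping channel, a block begins with a given blind tuple with probability at least $(1-q)^nq^{|\mathbf t|_2^2/2}$. Take sequences of tuples that realize the upper limits in (2). $\square$

### 3.2 Proof of Theorem 1

The inequality $q<\rho^{-2\theta_B}$ is equivalent to $2\log\rho<\lambda$. When it holds, Lemma 2, stationarity and Lemma 3(i) give
$$\sup_k\mathbb E\,\mathrm{Tr}(P_k)\le c\,\mathbb E\big[T_0^{\,c}\rho^{2T_0}\big]<\infty.$$

Suppose instead that $2\log\rho>\lambda+\varepsilon$ for some small $\varepsilon>0$. Take $\mathbf t$ from Lemma 3(ii) and put $k=|\mathbf t|_1$. If a frame starts at time $0$ and begins with $\mathbf t$, then $\bar T_k=k$. Thus
$$\mathbb E\,\mathrm{Tr}(P_k)\ge c^{-1}k^{-c}\rho^{2k}e^{-(\lambda+\varepsilon)k}$$
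for infinitely many $k$, and the right side tends to infinity. $\square$

### 3.3 Proof of Theorem 2

By Lemma 2, both parts follow once we show that
$$\limsup_{k\to\infty}\frac{\bar T_k^{\,\beta}}{\log k}=\frac1\lambda\qquad\text{a.s.} \tag{6}$$
Let $0<\varepsilon<\lambda/2$. By Lemma 3(i), the events $\{T_k^\beta\ge(\log k)/(\lambda-2\varepsilon)\}$ have summable probabilities. The Borel–Cantelli lemma bounds the left side of (6) by $1/(\lambda-2\varepsilon)$.

For the reverse bound, take tuples $\mathbf t^{(i)}$ from Lemma 3(ii) with strictly increasing sums $L_i$. Put $N_i=\lceil\exp((\lambda+2\varepsilon)L_i^\beta)\rceil$. Starting from the first frame boundary after time $0$, the successive blocks are i.i.d. The probability that none of the first $N_i$ blocks begins with $\mathbf t^{(i)}$ is at most $\exp(-e^{\varepsilon L_i^\beta})$, which is summable in $i$.

By the strong law of large numbers, these $N_i$ blocks end by time $O(N_i)$. So almost surely, for all large $i$, there is a time $k_i$ with $L_i\le k_i=O(N_i)$ and $\bar T_{k_i}\ge L_i$. The left side of (6) is therefore at least $1/(\lambda+2\varepsilon)$. Let $\varepsilon\to0$. $\square$

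## 4 Undecidability of Stability

### 4.1 Main Results

In this section $Q$, $R$ and $P_0$ are identity matrices. A *sensor* for $A$ is an integer matrix $C$ such that $(C,A)$ is observable. An algorithm *separates* two classes of sensors if it halts on every member of either class and reports that member's class.

#### 4.1.1 Mean-Square Stability

**Theorem 3.** *(i) For every $B\ge50$ and $q\in(0,1)$, there is a rational matrix $A$ for which no algorithm decides, given a sensor, whether the filter is mean-square stable on $\mathsf W(B,q)$.*

*(ii) For every $\varepsilon\in(0,1/2)$ and all sufficiently large $B$, there is a rational matrix $A$ for which no algorithm separates the sensors with $q_c>1-\varepsilon$ from those with $q_c<\varepsilon$.*

#### 4.1.2 Almost Sure Growth

**Theorem 4.** *For every $q\in(0,1)$ and $K>1$, there is a rational matrix $A$ for which no algorithm separates the sensors with $\Gamma<1$ a.s. from those with $\Gamma>K$ a.s. on the $*$-mixing channel $\mathsf H(q)$. In particular, no algorithm separates the sensors for which*
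$$\mathbb P\Big(\limsup_{k\to\infty}\,e^{-\sqrt{\log k}}\,\mathrm{Tr}(P_k)<\infty\Big)$$
*equals one from those for which it equals zero.*

#### 4.1.3 Uncomputable Constants

A real number is *computable* if some algorithm approximates it to any requested accuracy. The limit of a computable increasing sequence of rationals need not be computable. Chaitin's halting probability $\Omega$ is an example [14].

**Theorem 5.** *Let $\omega\in(0,1)$ be the limit of a computable increasing sequence of rationals. There are an integer matrix $A$, with all eigenvalues equal to $2$, and a sensor $C$ whose critical value on the window channel with $B=50$ is*
$$q_c=4^{-(49+\omega)}.$$
*If $\omega$ is not computable, then neither $q_c$ nor the growth constant of this system on $\mathsf H(1/2)$ is computable.*

#### 4.1.4 Observability from Irregular Samples

**Theorem 6.** *For every $J\ge49$, there is a unipotent integer matrix for which no algorithm separates the sensors having no blind set of $49$ elements from those having a blind set of $J$ elements.*

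### 4.2 Supporting Lemmas

We use three known results.

**(F1)** *Nine unknowns theorem* (Matiyasevich; see Jones [15]). For every computably enumerable set $\mathcal U$ of positive integers, there is an integer polynomial $F_0$ in ten variables with the following property. A positive integer $e$ belongs to $\mathcal U$ if and only if $F_0(e,a_1,\dots,a_9)=0$ has a solution in nonnegative integers.

**(F2)** *Macaulay's bound* (see [16]). Suppose that finitely many forms of degree at most $\delta$ in $J+1$ variables have no common zero in $\mathbb C^{J+1}\setminus\{0\}$. Then their ideal contains every form of degree greater than $(J+1)(\delta-1)$.

**(F3)** *Elimination.* The image of a complex affine algebraic set under a polynomial map has the same Zariski and Euclidean closures [17, §§I.8, I.10]. If the set and the map are given over $\mathbb Q$, then rational equations for this closure can be computed by Gröbner elimination [18, Ch. 3]. Their degrees have a computable bound that depends only on the number of variables and the degrees of the data [19].

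Fix $J$, and let $\mathcal V\cong\mathbb C^{J+1}$ be the space of polynomials $\phi$ in one variable of degree at most $J$. Write $\phi^{(t)}=\phi(\,\cdot+t)$. The first lemma turns a nonlinear constraint on $\phi$ into a linear sensor, without creating any additional blind sets.

**Lemma 4.** *Let $\mathcal Z\subset\mathcal V$ be the common zero set of given rational forms $f_1,\dots,f_m$ of degree at most $\delta$, where $\delta\ge1$. Suppose that $\mathcal Z$ is invariant under $\phi\mapsto\phi^{(t)}$ for all $t\in\mathbb Z$. Then one can compute an observable pair $(C,U)$ of integer matrices such that a nonempty finite set $S\subset\mathbb Z$ is blind if and only if some nonzero $\phi\in\mathcal Z$ vanishes on $S$. The matrix $U$ is unipotent and depends only on $J$ and $\delta$.*

*Proof.* Clear denominators, and put $f_0(\phi)=\phi(0)$ and $D=(J+1)\delta$. Let $\nu(\phi)\in\mathbb C^n$ be the vector of all monomials of degree $D$ in the coefficients of $\phi$. Define $U$ by
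$$\nu(\phi^{(1)})=U\nu(\phi).$$
The shift on $\mathcal V$ is a unipotent integer matrix, and $U$ is its $D$th symmetric power. Thus $U$ is also a unipotent integer matrix.

Identify each row vector $\mathbf r$ with the form $\phi\mapsto\mathbf r\,\nu(\phi)$ of degree $D$. Let the rows of $C$ be all products of a form $f_i$, $0\le i\le m$, with a monomial of degree $D-\deg f_i$. The shift acts invertibly on the forms of each degree. Therefore the rows of the matrices $CU^t$, $t\in S$, span the degree-$D$ part of the ideal generated by the forms
$$\phi\mapsto f_i(\phi^{(t)}),\qquad 0\le i\le m,\quad t\in S.$$
The common zeros of these forms are exactly the elements of $\mathcal Z$ that vanish on $S$.

If there is a nonzero common zero $\phi$, then $\nu(\phi)\ne0$ is annihilated by every $CU^t$ with $t\in S$. Its real or imaginary part shows that $S$ is blind. If there is none, (F2) shows that the rows span all forms of degree $D$, so $S$ is not blind.

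Finally, no nonzero $\phi\in\mathcal V$ vanishes on $\{0,\dots,J\}$. Hence $(C,U)$ is observable. $\square$

We now choose $\mathcal Z$. Fix $J\ge49$, and put $N=J-1$ and $\kappa=N(N-1)/2$. The input of the construction is a program that lists a possibly empty set $\mathcal E\subset\mathbb Q\cap[0,1]$.

*The equation.* Fix an integer polynomial $\langle e,a,b\rangle$ that maps triples of nonnegative integers injectively to positive integers. Apply (F1) to the set of those $\langle e,a,b\rangle$ for which program number $e$ lists $a/(b+1)$. Substitute the number of our program for $e$. Replace each of the eleven nonnegative unknowns $a,b,a_1,\dots,a_9$ by a sum of four squares of integer unknowns, and add one unused unknown $u_{45}$.

By Lagrange's theorem, this gives integer polynomials $F(u)$, $a(u)$ and $b(u)$ in $u=(u_1,\dots,u_{45})$ such that
$$\mathcal E=\{\alpha(u):u\in\mathbb Z^{45},\ F(u)=0\},\qquad\text{where }\ \alpha(u)=\frac{a(u)}{b(u)+1}. \tag{7}$$
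None of them involves $u_{45}$, and their degrees are bounded independently of the program.

*The encoding.* For $z=(z_0,\dots,z_{48})$, define the linear forms
$$\xi_j(z)=\sum_{i=0}^{48}\binom{j-1}{i}z_i,\qquad j=1,\dots,J.$$
By polynomial interpolation, any $49$ of them are linearly independent. Let $\Delta$ be the product of the absolute values of the corresponding $49\times49$ determinants, and put $M=\Delta+1$. Define
$$\eta(u)=\sum_{i=1}^{45}u_i^{M^i},\qquad Y(u)=1+\eta(u)^2+\sum_{i=1}^{45}u_i^2,$$
$$z(z_0,u)=\Big(z_0,\ \kappa\,(b(u)+1)\,Y(u),\ -a(u)\,Y(u),\ u_1,\dots,u_{45},\ \eta(u)\Big). \tag{8}$$
The coordinate $\eta(u)$ will force $u$ to be integral. The large factor $Y(u)$ makes the relative spacing of the points $\xi_j$ depend asymptotically only on $\alpha(u)$.

*The cone.* Let $\mathcal Z$ be the closure in $\mathcal V$ of the set of polynomials
$$\phi(t)=\sigma\prod_{j=1}^J\big(t-\xi_j(z(z_0,u))\big),\qquad \sigma,z_0\in\mathbb C,\quad u\in\mathbb C^{45},\quad F(u)=0. \tag{9}$$
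Changing $z_0$ translates all the roots together, so $\mathcal Z$ is invariant under shifts. By (F3), we can compute rational equations for $\mathcal Z$ of degree at most some $\delta$ that depends only on $J$. Since $\mathcal Z$ is a cone, we may replace these equations by their homogeneous components.

Let $(C,U)$ be the pair that Lemma 4 assigns to $\mathcal Z$. The matrix $U$ depends only on $J$, and $C$ is computed from the program.

**Lemma 5.** *A finite set $S\subset\mathbb Z$ with at least $49$ elements is blind for $(C,U)$ if and only if*
$$S\subset\{\xi_j(z(z_0,u)):1\le j\le J\}$$
*for some $z_0\in\mathbb Z$ and some $u\in\mathbb Z^{45}$ with $F(u)=0$.*

*Proof.* Sufficiency follows from Lemma 4 and (9).

Conversely, let $S$ be blind. By Lemma 4, some nonzero $\phi\in\mathcal Z$ vanishes on $S$. It is the limit of polynomials $\phi_l$ of the form (9), with parameter vectors $z^l$. By Hurwitz's theorem, each $s\in S$ is a limit of roots of $\phi_l$. After passing to a subsequence, there are distinct indices $j(s)$ with
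$$\xi_{j(s)}(z^l)\to s\qquad\text{for all }s\in S.$$

Any $49$ of these forms determine $z^l$, so $z^l$ converges to some $z$. The variables $z_0$ and $u$ are themselves coordinates in (8). By continuity, $z=z(z_0,u)$ with $F(u)=0$, and $\xi_{j(s)}(z)=s$ for all $s\in S$. Cramer's rule gives $\Delta z\in\mathbb Z^{49}$.

It remains to remove the denominator. Suppose that a prime $p$ divides the denominator of some $u_i$, and take the largest such $i$. Write $\mathrm{ord}_p$ for the $p$-adic valuation. Then $\mathrm{ord}_p(u_i^{M^i})\le-M^i$. For $i'<i$,
$$\mathrm{ord}_p\big(u_{i'}^{M^{i'}}\big)\ge-M^{i'}\,\mathrm{ord}_p(\Delta)>-M^i.$$
The terms with $i'>i$ have nonnegative valuation. Hence
$$\mathrm{ord}_p(\eta(u))\le-M^i<-\mathrm{ord}_p(\Delta),$$
which contradicts $\Delta\eta(u)\in\mathbb Z$.

Thus $u\in\mathbb Z^{45}$. By (8), $z_1,\dots,z_{48}$ are integers, and the equation $\xi_{j(s)}(z)=s$ shows that $z_0$ is an integer too. $\square$

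**Lemma 6.** *The pair $(C,U)$ has the following properties.*

*(i) If $\mathcal E=\emptyset$, then no blind set has $49$ elements, $\theta_B\le49$ for every $B$, and $\chi\le7$.*

*(ii) If $\mathcal E\ne\emptyset$, then some blind set has $J$ elements. With $\alpha_*=\inf\mathcal E$,*
$$\theta_{J+1}=J+1-\alpha_*,\qquad\chi^2=\Psi(\alpha_*)>J,$$
*where*
$$\Psi(\alpha)=2+N\left(1+\frac{(N+1)\,\alpha^2}{3(N-1)(N-\alpha)^2}\right)^{-1}.$$

*Proof.* A tuple of length $\ell$ satisfies
$$|\mathbf t|_1/|\mathbf t|_\infty\le\ell,\qquad|\mathbf t|_1^2/|\mathbf t|_2^2\le\ell. \tag{10}$$
In case (i), (7) and Lemma 5 show that blind sets have at most $48$ elements. Blind tuples then have length at most $49$, and (10) gives the bounds.

Consider case (ii). Let $u$ be an integer zero of $F$, and put $z=z(z_0,u)$. The differences $d_j=\xi_{j+1}(z)-\xi_j(z)$ are
$$d_j=z_1+(j-1)z_2+\sum_{i=3}^{48}\binom{j-1}{i-1}z_i,\qquad j=1,\dots,N.$$
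By (8), $z_1\ge Y(u)$ and $|z_i|\le Y(u)^{1/2}$ for $i\ge3$. So, uniformly over the integer zeros of $F$,
$$\frac{d_j}{z_1}=h_j(\alpha(u))+O\big(Y(u)^{-1/2}\big),\qquad h_j(\alpha)=1-\frac{(j-1)\alpha}{\kappa}\ge\frac12. \tag{11}$$
In particular, $\xi_1<\dots<\xi_J$ when $Y(u)$ is large. Because $u_{45}$ is free, every $\alpha\in\mathcal E$ is attained by zeros with arbitrarily large $Y(u)$. This gives blind sets of $J$ elements.

By Lemma 5, blind tuples have length at most $J+1$, and those of length $J+1$ have the full set $\{\xi_1,\dots,\xi_J\}$ as their interior. Only finitely many $u$ have $Y(u)$ below a given bound. For such $u$ only the two end entries of the tuple can grow, so these tuples contribute at most $2$ to $\theta_{J+1}$ and to $\chi^2$.

The other blind tuples of length $J+1$ are exactly $\mathbf t=(t_-,d_1,\dots,d_N,t_+)$, with arbitrary positive integers $t_-$ and $t_+$. They satisfy
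$$\frac{|\mathbf t|_1}{|\mathbf t|_\infty}\le2+\frac{|d|_1}{|d|_\infty},\qquad\frac{|\mathbf t|_1^2}{|\mathbf t|_2^2}\le2+\frac{|d|_1^2}{|d|_2^2}.$$
The first bound is attained at $t_\pm=|d|_\infty$. The second follows from the Cauchy–Schwarz inequality. It is attained at $t_\pm=|d|_2^2/|d|_1$, and the effect of rounding this value to an integer vanishes as $Y(u)\to\infty$.

The vector $h(\alpha)$ in (11) has
$$|h|_\infty=1,\qquad|h|_1=N-\alpha,\qquad|h|_2^2=\frac{(N-\alpha)^2}{N}+\frac{(N+1)\alpha^2}{3N(N-1)}.$$
The tuples of length $J+1$ therefore contribute exactly $\sup_{\alpha\in\mathcal E}(J+1-\alpha)$ to $\theta_{J+1}$, and exactly $\sup_{\alpha\in\mathcal E}\Psi(\alpha)$ to $\chi^2$.

On $[0,1]$, the function $\Psi$ is continuous and strictly decreasing, and
$$\Psi(\alpha)\ge2+\frac{N}{1+(N-1)^{-2}}>J.$$
Also $J+1-\alpha\ge J$. By (10), shorter tuples contribute at most $J$ to either quantity. This proves (ii). $\square$

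### 4.3 Proofs of Statements

Given a Turing machine, consider the program that lists the number $0$ if the machine halts and lists nothing otherwise. Fix $J\ge49$. Section 4.2 gives a fixed matrix $U$ and computes a sensor $C$ from the machine. By Lemma 6:

- If the machine does not halt, then no blind set has $49$ elements, $\theta_{J+1}\le49$ and $\chi\le7$.
- If the machine halts, then some blind set has $J$ elements, $\theta_{J+1}=J+1$ and $\chi=\sqrt{J+1}$.

An algorithm separating these two cases would solve the halting problem.

#### 4.3.1 Proof of Theorem 3

Take $J=B-1$ and $A=\rho U$, with $\rho>1$ rational. By Theorem 1, $q_c\ge\rho^{-98}$ if the machine does not halt, and $q_c=\rho^{-2B}$ if it does.

For (i), choose $\rho$ with $\rho^{-2B}<q<\rho^{-98}$, which is possible since $B\ge50$. The filter is then mean-square stable exactly when the machine does not halt.

For (ii), choose $\rho$ with $\rho^{-98}>1-\varepsilon$. Then take any $B\ge50$ with $\rho^{-2B}<\varepsilon$. $\square$

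**Remark 1.** The stable sensors in this proof correspond to the machines that never halt, and these cannot be enumerated. So no effective hierarchy of sufficient conditions, such as a sequence of matrix inequality tests, certifies every stable sensor. In the setting of (ii) with $q=1/2$, each such hierarchy misses sensors whose critical value exceeds $1-\varepsilon$. By comparison, the joint spectral radius studied in [9] can be approximated to any accuracy.

#### 4.3.2 Proof of Theorem 4

Choose a rational $\rho>1$ such that $\Gamma_0=\log\rho\,\sqrt{8/\log(1/q)}$ satisfies $7\Gamma_0<1$. Then choose $J\ge49$ with $\sqrt{J+1}\,\Gamma_0>K$, and put $A=\rho U$.

By Theorem 2(ii), $\Gamma<1$ a.s. if the machine does not halt, and $\Gamma>K$ a.s. if it does. In the first case $e^{-\sqrt{\log k}}\,\mathrm{Tr}(P_k)\to0$ a.s. In the second, its upper limit is a.s. infinite. $\square$

#### 4.3.3 Proof of Theorem 5

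Let $\omega_i\in[0,1]$ be a computable increasing sequence of rationals with limit $\omega$. Take $\mathcal E=\{1-\omega_i:i\ge1\}$, $J=49$ and $A=2U$. Lemma 6 gives $\theta_{50}=49+\omega$, and Theorem 1 gives $q_c=4^{-(49+\omega)}$. If $q_c$ is computable, so is $\omega$.

On $\mathsf H(1/2)$, Theorem 2 and Lemma 6 give $\Gamma^2=8(\log2)\,\Psi(1-\omega)$ a.s. The function $\Psi$ is strictly monotone on $[0,1]$ and has a computable inverse. So if $\Gamma$ is computable, so is $\omega$. $\square$

#### 4.3.4 Proof of Theorem 6

Take the matrix $U$. The two classes of sensors in the theorem contain, respectively, the two cases listed at the start of Section 4.3. $\square$

**Remark 2.** Stability is sometimes measured only at selected arrival times, as in [3, 20]. For a notion of this kind, a finite-state Markov channel already gives undecidability. Take $J=49$ and $A=\rho U$. Use frames of $50$ independent geometric gaps, where the first gap has ratio $q_1>\rho^{-2}$ and the others have ratio $q_2<\rho^{-2}$. Let $s$ be the end of the $i$th frame that starts after time $0$, and let $\tau_1,\dots,\tau_{50}$ be its gaps.

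If no set of $49$ times is blind, then $T_s\le\tau_2+\dots+\tau_{50}$, and Lemma 2 bounds $\mathbb E\,\mathrm{Tr}(P_s)$ uniformly in $i$. Otherwise the $49$ interior arrivals are blind with positive probability, independently of $\tau_1$. On that event $\bar T_s\ge\tau_1$, and so $\mathbb E\,\mathrm{Tr}(P_s)=\infty$. Boundedness of the mean covariance at frame ends is thus undecidable on this channel. Ordinary mean-square stability fails here in both cases.

## 5 Conclusions

For rational plants with a single unstable eigenvalue, the critical value on the window channel and the a.s. peak growth on both channels are determined by the asymptotic shapes of blind sampling patterns. These patterns can encode arbitrary Diophantine equations. As a result, no effective mean-square stability test covers all plants over a class of channels that contains a window channel with $B\ge50$, and the critical value can be an uncomputable number. On a stationary $*$-mixing channel, no algorithm decides whether the covariance obeys a given growth envelope with probability zero or one.

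The constructions use vector measurements, Jordan blocks, exact arithmetic data and very large dimension. They do not show that ordinary mean-square stability is undecidable for i.i.d. or finite-state Markov losses, for which the criteria in [4–6] are available. We do not know whether undecidability persists on our channels for scalar measurements or diagonalizable plants, or what the least frame length is at which it occurs.
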